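\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{const}{Coding Scheme}
\newcommand{\F}{\mathbb{F}}
\newcommand{\pf}{\noindent\textbf{Proof: }}

\begin{document}

\title{Zero-Error Coding for Multi-source Networks beyond G\'acs-K\"orner Common Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated memoryless sources are to be multicast over an acyclic network with zero error, using variable-length codes. Salamatian, Cohen and M\'edard gave low-complexity codes that lower each of the three min-cut requirements for separate compression by the G\'acs-K\"orner common information.

We replace the common information by the smaller of the Shannon capacities of the two confusability graphs, taken relative to the source marginals. This quantity is at least the common information, and can be arbitrarily large when the latter is zero. No larger saving is valid on all networks. The proof rests on a general reduction: when relays are linear over a fixed prime field, all terminals can be served together if and only if each can be served alone. The reduction has polynomial overhead. For two sources and linear relays, we also give an exact multi-letter min-cut characterization, and show that the common information conditions are exact on all networks if and only if every component of the support graph is complete bipartite. Finally, we extend the achievability result to any number of sources, and determine the zero-error region of network broadcast with decoder side information.
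\end{abstract}

\begin{IEEEkeywords}
Network Coding, Zero-Error Source Coding, Common Information, Graph Entropy
\end{IEEEkeywords}

\section{Introduction}

Servers that hold related versions of the same content often have to deliver all of it to several clients over shared links. If a vanishing probability of error is allowed, this problem is governed by min-cuts \cite{SongYeung,Ho,Han09}, in a common generalization of the theorems of Slepian and Wolf \cite{SW} and of Ahlswede \emph{et al.} \cite{ACLY}. The proofs use random codes and exhaustive decoding.

The obstacle to using structured source codes is that source and network coding do not separate in general \cite{Rama,Han09}. Different terminals need different divisions of the rate between the sources, and the relays mix the descriptions intended for them. Practical joint designs, such as \cite{Wu,Maierbacher}, address particular correlations or networks. Salamatian, Cohen and M\'edard \cite{SCM} avoided the obstacle by extracting the G\'acs-K\"orner common part $K$ of two sources \cite{GK} and multicasting it once. Their codes have zero error and low complexity, and apply to any topology. However, they save nothing when $K$ is constant, as it is for two files that may differ in one arbitrary bit.

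On direct links, better zero-error codes come from graph coloring \cite{Wits,AO,KoulgiA,KoulgiB}. A sequel to \cite{SCM} notes this, but regards such codes as poorly suited to networks \cite[Remark~1]{SCM2}, and goes beyond $K$ by adding a helper node. In this paper we show that coloring codes can be used on every acyclic network, without a helper. The network code needs only shifts and XORs. For fixed colorings, the whole construction is \emph{zero-error low-complexity} in the terminology of \cite{SCM}.

\subsection{Main Contribution}

Table~\ref{tab} places the results among earlier ones. We first show how to superpose codes with linear relays, each designed for one terminal, into one code for all terminals at a vanishing cost in rate (Theorem~\ref{thm:super}). The source encoders may be arbitrary.

Our main result follows from this. The saving $H(K)$ in the main theorem of \cite{SCM} can be raised to a quantity $J$ defined by colorings, and $J$ is the largest saving valid on all networks (Theorem~\ref{thm:main}). For two sources and linear relays we then characterize feasibility on each individual network (Theorem~\ref{thm:exact}), and identify the sources for which the conditions of \cite{SCM} are exact (Theorem~\ref{thm:dich}). Theorem~\ref{thm:many} treats any number of sources.

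Lastly, we consider broadcast with side information. The zero-error scheme of \cite{SCM} assumes degraded side information and a solution to a degraded message set problem. Theorem~\ref{thm:bsi} gives the exact region without either assumption.

The superposition has several ancestors. For a single sender and no relays, zero-error coding for several receivers was studied in \cite{GKV,Simonyi,NayakRose,Tuncel}. Chaining blocks so that each receiver decodes them in its own order is used by Hassani and Urbanke \cite{HU}. Shifts and XORs are used in zigzag-decodable codes \cite{SungGong} and in network codes \cite{Tang}. What we add is a choice of shifts that preserves every receiver's decoding order through an arbitrary acyclic network with distributed sources.

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Vanishing error & Zero error, \cite{SCM} & Zero error, this paper\\ \hline
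Two-source multicast: saving $\gamma$ in (\ref{eq:cut}) & $I(X;Y)$ \cite{SongYeung,Ho,Han09} & $H(K)$ & $J$, the best value valid on all networks\\ \hline
Broadcast with side information: rate to $t$ & $H(X|Y_t)$ \cite{Bakshi} & $H(X|K_{X,Y_t})^{*}$ & $H_0(X|Y_t)$, necessary and sufficient\\ \hline
\end{tabular}
\caption{Results for acyclic networks. $^{*}$Requires degraded side information and a degraded message set code.}
\label{tab}
\end{table*}

\section{Background and Notations}

Logarithms are to base two. The sources $X_1,\ldots,X_l$ have finite alphabets and are i.i.d.\ in time, and every symbol has positive marginal probability. For $l=2$ we call them $X,Y$.

A network is a finite acyclic directed graph with edge set $\mathcal E$, real capacities $C(e)\ge0$, source nodes $s_1,\ldots,s_l$, and terminals numbered $1,\ldots,m$. Its longest path has $D$ edges. We write $e'\to e$ if $e'$ enters the tail of $e$. For a set $S$ of sources, $\rho(S;t)$ is the least capacity of a set of edges meeting all paths from $S$ to $t$, and $\rho_G(S)=\min_t\rho(S;t)$.

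We assume throughout that every terminal is reachable from every source, possibly through edges of capacity zero. For two sources this excludes only a degenerate case. If $s_x$ cannot reach some terminal, then $X$ must be a function of $Y$, and \cite{SCM} already meets the cut-set bound.

\begin{definition}
In a code of block length $n$, each edge carries a word of a binary prefix-free code. The word is a function of the words entering the tail of the edge and of the source block generated there, if any. The code is \emph{zero-error} if every terminal recovers all source blocks for every outcome of positive probability. It has \emph{slack} $\epsilon$ if the expected length on each edge $e$ is at most $n(C(e)+\epsilon)$. The network is \emph{feasible} if it has zero-error codes of every positive slack.
\end{definition}

Our codes belong to the following class.

\begin{definition}
Let $p$ be prime. In a code \emph{with linear relays} over $\F_p$, edge $e$ carries
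\begin{equation}\label{eq:lin}
W_e=\varphi_e(x)+\sum_{e'\to e}A_{e,e'}W_{e'}\in\F_p^{d_e}.
\end{equation}
Here $x$ is the tuple of source blocks and the $A_{e,e'}$ are matrices. The term $\varphi_e$ is an arbitrary function of the block generated at the tail of $e$, and is zero if the tail is not a source. Each source also forms a prefix-free \emph{header} from its own block, which is forwarded unchanged to all terminals.

The code has slack $\epsilon$ if $d_e\log p\le n(C(e)+\epsilon)$ for all $e$ and each header has expected length at most $n\epsilon$. The network is \emph{$p$-feasible} if it has such zero-error codes of every positive slack.
\end{definition}

Repeating a code multiplies its block length and preserves its slack. Rounding is therefore harmless, and a $p$-feasible network is feasible.

Headers absorb the fluctuations of variable-length codes. To \emph{trim} a string of length $\ell=O(n)$ to $N$ bits, keep its first $N$ bits, padding with zeros if necessary, and put $\ell$ and the excess bits in the header. This costs $\mathbb E(\ell-N)^++O(\log n)$ header bits on average.

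\textbf{Common information and colorings:}
The \emph{support graph} of $(X,Y)$ is the bipartite graph joining $x$ to $y$ when $P(x,y)>0$. The G\'acs-K\"orner common part $K=K_{X,Y}$ is the component containing $(X,Y)$. It is a function of either source.

\begin{definition}
A map $c$ on $\mathcal X^b$ is a \emph{coloring of $X$ for $Y$}, of length $b$, if $(c(X^b),Y^b)$ determines $X^b$. Let
\begin{align*}
H_0(X|Y)&=\inf_{b,c}\tfrac1b H(c(X^b)),\\
J&=\min\{H(X)-H_0(X|Y),\\
&\hspace{3.6em}H(Y)-H_0(Y|X)\}.
\end{align*}
\end{definition}

The quantity $H_0$ is classical. Join two symbols of $\mathcal X$ if they have a common neighbor in the support graph. Then $H_0(X|Y)$ is the complementary graph entropy of this \emph{confusability graph} \cite{AO,KoulgiA}, and $H(X)-H_0(X|Y)$ is its Shannon capacity relative to $P_X$ \cite{Marton}. K\"orner's graph entropy is a single-letter upper bound on $H_0$, tight for perfect graphs \cite{CKLMS,KoulgiA}. No general single-letter formula is known; see \cite{Charpenay}. Our proofs need only the definition and the next lemma.

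\begin{lemma}\label{lem:H0}
For every coloring $c$ of length $b$,
\[
H(X|Y)\le H_0(X|Y)\le\tfrac1bH(c(X^b)|K^b).
\]
In particular $H_0(X|Y)\le H(X|K)$. Equality holds here if and only if any two symbols of $\mathcal X$ in the same component have a common neighbor.
\end{lemma}

\pf Every coloring satisfies $H(c(X^b))\ge H(X^b|Y^b)$, which is the first inequality.

For the second, apply $c$ to $N$ consecutive sub-blocks, with colors $c_i$ and common parts $k_i$. For each value of $K^b$, describe the corresponding subsequence of colors by its type and its rank in the type class. The description has length at most
\begin{equation}\label{eq:enum}
-\sum_{i=1}^N\log P(c_i|k_i)+O(\log N).
\end{equation}
Its entropy is thus at most $NH(c(X^b)|K^b)+O(\log N)$. It is itself a coloring, since $Y$ determines $K$. Let $N\to\infty$.

The identity coloring gives $H_0(X|Y)\le H(X|K)$. If two symbols in one component have no common neighbor, merging them gives a coloring with $H(c(X)|K)<H(X|K)$. If there is no such pair, any two blocks with the same $K^b$ are compatible with a common value of $Y^b$, and so have different colors. Then $H(c(X^b))\ge bH(X|K)$ for every coloring. \qed

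Consequently
\begin{equation}\label{eq:chain}
H(K)\le J\le I(X;Y).
\end{equation}
The first inequality is strict exactly when each alphabet contains two symbols that lie in one component and have no common neighbor.

\textbf{Example:} Let $X$ be uniform on a finite abelian group $\Gamma$, and let $Y=X+N$, where $N$ is independent of $X$ and has support $\mathcal N$. Suppose that $\mathcal N$ tiles $\Gamma$: for some set $\mathcal M$, each element is uniquely $\nu+\mu$ with $\nu\in\mathcal N$ and $\mu\in\mathcal M$. Uniqueness shows that $\nu+\mu\mapsto\nu$ is a coloring of either source for the other. Both values of $H_0$ are therefore at most $\log|\mathcal N|$. They depend only on the marginals and the support, so Lemma~\ref{lem:H0} applied to uniform $N$ gives equality. Hence
\[
J=\log|\Gamma|-\log|\mathcal N|,
\]
whereas $K$ is constant whenever $\mathcal N-\mathcal N$ generates $\Gamma$. For files of $2^j-1$ bits that differ in at most one arbitrary position, the Hamming code gives $J=2^j-1-j$, while $H(K)=0$.

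\section{Zero-Error Multicast of Correlated Sources}

\subsection{Fundamental Limits}

The known results for two sources can be stated through one family of conditions, in which $\gamma$ is the saving over separate compression:
\begin{equation}\label{eq:cut}
\begin{aligned}
H(X)-\gamma&\le\rho_G(s_x),\\
H(Y)-\gamma&\le\rho_G(s_y),\\
H(X)+H(Y)-\gamma&\le\rho_G(s_x,s_y).
\end{aligned}
\end{equation}

\begin{theorem}[\cite{SongYeung,Ho,Han09}]\label{thm:cutset}
Multicast with vanishing error probability and vanishing slack is possible if and only if (\ref{eq:cut}) holds with $\gamma=I(X;Y)$.
\end{theorem}

\begin{theorem}[{\cite[Theorem~2]{SCM}}]\label{thm:scm}
Zero-error multicast by G\'acs-K\"orner source decomposition is possible if and only if (\ref{eq:cut}) holds with $\gamma=H(K)$.
\end{theorem}

We will find the largest $\gamma$ for which (\ref{eq:cut}) guarantees zero-error multicast.

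\subsection{One terminal at a time}

Suppose that for each $j=1,\ldots,m$ we have a code $(\varphi^j_e,A^j_{e,e'})$ with linear relays over $\F_p$ that is zero-error at terminal $j$. By repetition and padding, we may assume that these codes have the same block length $n$ and the same dimensions $d_e$. We arrange many source blocks in a rectangle and add up the $m$ codes, shifting each in its own direction. Intervals below consist of integers.

\begin{const}[Superposition by Shifts]\label{sch}
Fix an integer $L\ge1$.
\begin{itemize}
\item Let $v_j=(j,j^2)\in\mathbb Z^2$. Let $\lambda_e$ be the number of edges in a longest path ending with $e$. Thus $1\le\lambda_e\le D$, and $\lambda_{e,e'}:=\lambda_e-\lambda_{e'}\ge1$ when $e'\to e$.
\item Index $B=L^2D^2m^3$ blocks $x(u)$ by the points $u$ of $\Lambda=[1,LDm]\times[1,LDm^2]$. Put $\varphi^j_e[u]=\varphi^j_e(x(u))$ for $u\in\Lambda$, and $\varphi^j_e[u]=0$ otherwise.
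\item For $z\in\mathbb Z^2$ define, in topological order,
\begin{multline}\label{eq:scheme}
W_e(z)=\sum_{j=1}^m\Big(\varphi^j_e[z-\lambda_ev_j]\\
+\sum_{e'\to e}A^j_{e,e'}W_{e'}(z-\lambda_{e,e'}v_j)\Big).
\end{multline}
\item On edge $e$, send $W_e(z)$ for all $z$ in the rectangle $[1,(L+1)Dm]\times[1,(L+1)Dm^2]$.
\item As header, each source sends the headers of all $m$ codes for all $B$ blocks.
\end{itemize}
\end{const}

By induction, $W_e$ vanishes outside $\Lambda+[0,\lambda_em]\times[0,\lambda_em^2]$. Hence all nonzero values are sent, and each node can evaluate (\ref{eq:scheme}). The result is a code with linear relays that puts $(1+1/L)^2Bd_e$ symbols on edge $e$.

\begin{theorem}\label{thm:super}
Coding Scheme~\ref{sch} is zero-error at every terminal. The work at any node amounts to $O(B)$ simulations of each given code on the network and at most $B$ calls to a given decoder.

In particular, a network is $p$-feasible if and only if, for each terminal $t$, it is $p$-feasible when only $t$ has to decode.
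\end{theorem}

The reason is that the points $v_j$ lie on a parabola, so each is the unique minimizer of some linear function. A terminal that sweeps the rectangle according to this function sees interference only from blocks it has already decoded.

\pf Fix a terminal $t$ and let $w(z_1,z_2)=z_2-2tz_1$. Then
\begin{equation}\label{eq:parab}
w(v_j-v_t)=(j-t)^2>0\qquad(j\ne t).
\end{equation}
Put $\tilde W_e(u)=W_e(u+\lambda_ev_t)$. These vectors vanish outside
\[
\Lambda^+=\Lambda+[-Dm,Dm]\times[-Dm^2,Dm^2],
\]
which has at most $9B$ points. Separating the term $j=t$ in (\ref{eq:scheme}) gives
\begin{equation}\label{eq:tilde}
\tilde W_e(u)=\varphi^t_e[u]+\sum_{e'\to e}A^t_{e,e'}\tilde W_{e'}(u)+N_e(u),
\end{equation}
where
\begin{multline*}
N_e(u)=\sum_{j\ne t}\Big(\varphi^j_e[u-\lambda_e(v_j-v_t)]\\
+\sum_{e'\to e}A^j_{e,e'}\tilde W_{e'}\big(u-\lambda_{e,e'}(v_j-v_t)\big)\Big).
\end{multline*}
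By (\ref{eq:parab}), $N_e(u)$ involves only points $u'$ with $w(u')<w(u)$.

The terminal visits the points of $\Lambda^+$ in nondecreasing order of $w$. We claim that after visiting $u$ it knows $\tilde W_e(u)$ for \emph{every} edge $e$, and knows $x(u)$ if $u\in\Lambda$. Assume this for all earlier points. The terminal can then compute every $N_e(u)$ and, in topological order,
\[
Z_e=N_e(u)+\sum_{e'\to e}A^t_{e,e'}Z_{e'}.
\]
By (\ref{eq:tilde}), the differences $\tilde W_e(u)-Z_e$ satisfy the recursion (\ref{eq:lin}) of code $t$ with inputs $\varphi^t_e[u]$. If $u\notin\Lambda$, they are all zero. If $u\in\Lambda$, they are the messages that code $t$ sends for the block $x(u)$. The terminal knows these differences on its incoming edges and has the headers, so the decoder of code $t$ returns $x(u)$. Simulating code $t$ on $x(u)$ and adding $Z_e$ then gives every $\tilde W_e(u)$. This proves the claim and the bound on the work.

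If the given codes have slack $\epsilon$, the new code has rate at most $(1+1/L)^2(C(e)+\epsilon)$ on edge $e$, and header rate at most $m\epsilon$. Letting $\epsilon\to0$ and $L\to\infty$ proves the last assertion, whose converse is immediate. \qed

The simplest way to serve one terminal is routing. A \emph{star} is a network with one terminal and one edge from each source to it. Let $\mathcal R_0$ be the set of capacity vectors $(R_1,\ldots,R_l)$ for which the star is feasible. This is the zero-error Slepian-Wolf region, studied in \cite{KoulgiB}. It is closed upwards, and is convex by time-sharing. Write $R(S)=\sum_{i\in S}R_i$.

\begin{lemma}\label{lem:route}
Suppose that for each terminal $t$ there is $R\in\mathcal R_0$, possibly depending on $t$, with $R(S)\le\rho(S;t)$ for all $S$. Then the network is $2$-feasible.
\end{lemma}

\pf Fix $t$ and its vector $R$. Repeat a zero-error star code of slack $\epsilon$ up to a large block length $n$. The length of the string of source $i$ has mean at most $n(R_i+\epsilon)$ and variance $O(n)$. Trim it to $\lfloor nR_i\rfloor$ bits, at a header cost of at most $n\epsilon+O(\sqrt n)$.

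Give edge $e$ the capacity $d_e=\lceil nC(e)\rceil$, and join a new node to each $s_i$ by an edge of capacity $\lfloor nR_i\rfloor$. Consider a cut between the new node and $t$, and let $S$ be the set of sources whose new edges it does not contain. Its capacity is at least
\[
n\rho(S;t)+\sum_{i\notin S}\lfloor nR_i\rfloor\ge\sum_i\lfloor nR_i\rfloor.
\]
An integral maximum flow therefore routes all the trimmed strings to $t$. Routing has the form (\ref{eq:lin}) over $\F_2$, so Theorem~\ref{thm:super} applies. \qed

For these codes, the relay operations in (\ref{eq:scheme}) are shifts and XORs.

\subsection{The case of two sources}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(X,Y)$ be any pair of sources.
\begin{itemize}
\item[(a)] Every network satisfying (\ref{eq:cut}) with $\gamma=J$ is $2$-feasible, and hence admits zero-error multicast.
\item[(b)] If $J<\gamma\le\min\{H(X),H(Y)\}$, some network satisfies (\ref{eq:cut}) and is not feasible, even with unrestricted codes.
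\end{itemize}
\end{theorem}

By (\ref{eq:chain}), part (a) contains the region of Theorem~\ref{thm:scm}. For the $127$-bit files of the Example, Theorem~\ref{thm:scm} asks for min-cuts $(127,127,254)$, and Theorem~\ref{thm:main} asks for $(7,7,134)$.

\pf (a) Huffman coding one source and a coloring of the other shows that $\mathcal R_0$ contains
\[
R'=(H_0(X|Y),H(Y)),\quad R''=(H(X),H_0(Y|X)),
\]
and hence the segment between them. Fix $t$, and let $\rho_x,\rho_y,\rho_{xy}$ be its three min-cuts. Note that $\rho_{xy}\le\rho_x+\rho_y$. By hypothesis $H_0(X|Y)\le\rho_x$ and $H_0(Y|X)\le\rho_y$. Moreover, every point of the segment has coordinate sum at most $H(X)+H(Y)-J\le\rho_{xy}$.

If $H(X)\le\rho_x$, then $R''$ satisfies the condition of Lemma~\ref{lem:route} at $t$. Otherwise some point of the segment has first coordinate $\rho_x$. Its second coordinate is at most $\rho_{xy}-\rho_x\le\rho_y$, so this point satisfies the condition.

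(b) By symmetry assume $J=H(X)-H_0(X|Y)$. The star with capacities $(H(X)-\gamma,H(Y))$ satisfies (\ref{eq:cut}). In a zero-error code for it, the word on the first edge is a coloring of $X$ for $Y$. Its entropy is at most its expected length. Feasibility would thus give $H_0(X|Y)\le H(X)-\gamma$, that is, $\gamma\le J$. \qed

The next corollary quantifies the complexity. Its parameter $\gamma$ equals $H(K)$ for the identity colorings, and suitable colorings bring it arbitrarily close to $J$.

\begin{corollary}\label{cor:poly}
Fix colorings $c$ of $X$ for $Y$ and $c'$ of $Y$ for $X$, both of length $b$. Let $h_x=\frac1bH(c(X^b)|K^b)$, $h_y=\frac1bH(c'(Y^b)|K^b)$, and
\[
\gamma=\min\{H(X)-h_x,\,H(Y)-h_y\}.
\]
If (\ref{eq:cut}) holds, then for every $\epsilon\in(0,1]$ there is a zero-error code with binary linear relays, slack $\epsilon$ and block length $O(D^2m^5\epsilon^{-4})$. Encoding and decoding take time polynomial in $|\mathcal E|$ and $1/\epsilon$. The constants depend only on the sources and the colorings.
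\end{corollary}

\pf Repeat the proof of (a) with the endpoints $(h_x,H(Y))$ and $(H(X),h_y)$. Realize the chosen point by time-sharing within a block of length $n$, using the type-and-rank descriptions of Lemma~\ref{lem:H0}. These are computed and inverted in polynomial time. By (\ref{eq:enum}) and a variance bound, trimming costs $O(\sqrt n)$ header bits per code, so $n=O(m^2/\epsilon^2)$ suffices. Each flow has value at most $n(H(X)+H(Y))$, and we may cap $d_e$ at this value. Then $L=O(1/\epsilon)$ suffices. The block length is $nL^2D^2m^3$, and the time bound follows from Theorem~\ref{thm:super}. \qed

Theorems~\ref{thm:cutset} and~\ref{thm:main} together give an exact result for unrestricted codes.

\begin{corollary}\label{cor:opt}
If $J=I(X;Y)$, a network admits zero-error multicast if and only if it admits multicast with vanishing error.
\end{corollary}

The corresponding statement in \cite{SCM} requires $H(K)=I(X;Y)$. Corollary~\ref{cor:opt} also covers every source of the Example with uniform $N$.

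\subsection{The exact region for linear relays}

Routing is not always the best way to serve one terminal, because a relay may usefully add descriptions of the two sources. The following region accounts for this. It depends only on the sources.

\begin{definition}\label{def:sum}
A triple $(r_x,r_y,r)$ belongs to $\mathcal A_p$ if for every $\epsilon>0$ there are an integer $n$, an $\F_p$-space $V=V_x+V_y$, maps $f:\mathcal X^n\to V_x$ and $g:\mathcal Y^n\to V_y$, and a header for each source, such that:
\begin{itemize}
\item $\log|V_x|$, $\log|V_y|$ and $\log|V|$ are at most $n(r_x+\epsilon)$, $n(r_y+\epsilon)$ and $n(r+\epsilon)$, respectively;
\item each header has expected length at most $n\epsilon$;
\item $f(X^n)+g(Y^n)$ and the headers determine $(X^n,Y^n)$.
\end{itemize}
We call such data a \emph{sum code}.
\end{definition}

\begin{theorem}\label{thm:exact}
A two-source network is $p$-feasible if and only if, for every terminal $t$,
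\[
\big(\rho(s_x;t),\,\rho(s_y;t),\,\rho(s_x,s_y;t)\big)\in\mathcal A_p.
\]
\end{theorem}

\pf In a code with linear relays, $t$ receives $f(X^n)+g(Y^n)$. Here $f$ and $g$ take values in the images $V_x,V_y$ of the linear transfer maps from $s_x,s_y$ to $t$. The transfer map from a set of sources factors through the edges of any cut separating that set from $t$. This bounds the dimensions of $V_x$, $V_y$ and $V_x+V_y$, and turns a code of slack $\epsilon$ into a sum code of slack $|\mathcal E|\epsilon$. Necessity follows.

For sufficiency, Theorem~\ref{thm:super} lets us consider one terminal $t$. Take a sum code of slack $\epsilon$ and large length $n$, and split edge $e$ into $d_e=\lceil n(C(e)+\epsilon)/\log p\rceil$ unit edges. Every cut is nonempty, so the three min-cuts are now at least $\dim V_x$, $\dim V_y$ and $\dim V$.

As in \cite{KM}, treat the local coding coefficients as indeterminates, with a free input on each unit edge leaving a source. By Menger's theorem, each of the three transfer matrices has a minor, of order equal to its min-cut, that equals $\pm1$ for some routing. The product of these minors is a nonzero polynomial, so it is nonzero at a point over some field $\F_{p^j}$. Use these coefficients, and replace the sum code by its $j$-fold repetition. The terminal now receives $u_x+u_y$, where the sources may choose any $u_x\in U_x$ and $u_y\in U_y$. The $\F_p$-dimensions of $U_x$, $U_y$ and $U=U_x+U_y$ are at least those of $V_x$, $V_y$ and $V$.

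It suffices to find a linear map $\Phi:U\to V$ with $\Phi(U_x)\supseteq V_x$ and $\Phi(U_y)\supseteq V_y$. The sources then send preimages of $f(X^n)$ and $g(Y^n)$, and the terminal applies $\Phi$.

Choose a basis of $U_x\cap U_y$, consisting of $\sigma$ \emph{shared} vectors, and extend it to bases of $U_x$ and $U_y$ by $a$ and $b$ \emph{private} vectors. Together these form a basis of $U$. Do the same in $V$, with counts $\sigma_0,a_0,b_0$. Map $\min(\sigma,\sigma_0)$ shared vectors of $U$ to distinct shared vectors of $V$.

If $\sigma\le\sigma_0$, the $a\ge\dim V_x-\sigma$ private vectors of $U_x$ suffice to cover the remaining basis vectors of $V_x$, and likewise for $y$. If $\sigma>\sigma_0$, the three dimension inequalities give
\[
(a_0-a)^++(b_0-b)^+\le\sigma-\sigma_0.
\]
We then cover the private vectors of $V$ by private vectors of the same side, and make up any shortage with the unused shared vectors of $U$. In both cases, map all other basis vectors to zero. \qed

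Let $I_*$ be the least mutual information of a distribution $Q$ that has the marginals of $P_{X,Y}$ and is supported within the support of $P_{X,Y}$.

\begin{corollary}\label{cor:outer}
If a two-source network is $p$-feasible for some $p$, then
\begin{gather*}
H_0(X|Y)\le\rho_G(s_x),\qquad H_0(Y|X)\le\rho_G(s_y),\\
H(X)+H(Y)-I_*\le\rho_G(s_x,s_y).
\end{gather*}
\end{corollary}

\pf In a sum code, $f$ together with the header of $X$ is a coloring of $X$ for $Y$. Hence $H_0(X|Y)\le r_x+2\epsilon$, and similarly for $Y$. If the sources are drawn from $Q$, the code is still zero-error and the expected header lengths are unchanged. Hence $H(Q)\le r+3\epsilon$. \qed

Thus, for all sources of the Example, the conditions of Theorem~\ref{thm:main}(a) are also necessary for linear relays on every network. We next determine when the same is true of Theorem~\ref{thm:scm}.

\begin{theorem}\label{thm:dich}
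Consider the support graph of $(X,Y)$.
\begin{itemize}
\item[(a)] If every component is complete bipartite, a network is $p$-feasible for some $p$ if and only if (\ref{eq:cut}) holds with $\gamma=H(K)$.
\item[(b)] Otherwise there are a prime $p$ and a number $r<H(X)+H(Y)-H(K)$ such that every network with $\rho_G(s_x)\ge r$ and $\rho_G(s_y)\ge r$ is $p$-feasible.
\end{itemize}
\end{theorem}

In case (b), networks whose three min-cuts all equal $r$ are feasible but lie outside the region of Theorem~\ref{thm:scm}. This holds even if $J=H(K)$. The proof uses the bits-back idea \cite{FreyHinton} of storing data in the choice among several labels for a symbol.

\pf (a) Sufficiency follows from Theorem~\ref{thm:main}. By Lemma~\ref{lem:H0}, $H_0(X|Y)=H(X|K)$ and $H_0(Y|X)=H(Y|K)$. Making $X$ and $Y$ independent given $K$ preserves the marginals and the support, so $I_*\le H(K)$. Corollary~\ref{cor:outer} now gives necessity.

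(b) By Theorem~\ref{thm:exact}, it is enough to find such an $r$ with $(r,r,r)\in\mathcal A_p$. Let $x_0,y_0$ be non-adjacent symbols in a component $k$. This component has at least two symbols on each side, so $H(X|K)$ and $H(Y|K)$ are positive. Let $P',P''$ be the laws of $X,Y$ given $K=k$, and let $\alpha=P'(x_0)$.

\emph{Labels.} For large integers $a,b$, divide the labels $\{0,\ldots,a-1\}$ among the symbols $x$ of the component. Give $a_x\ge1$ labels to $x$, where $|a_x-aP'(x)|\le1$, and give the largest labels to $x_0$. Divide $\{0,\ldots,b-1\}$ in the same way according to $P''$, giving $b-1$ to $y_0$. Labels $\tilde x,\tilde y$ of adjacent symbols satisfy
\[
0\le\tilde x+a\tilde y<ab-a_{x_0}.
\]
Let $p$ be the least prime with $p\ge ab-a_{x_0}$. Then $\tilde x+a\tilde y\bmod p$ determines both labels.

Let $\Delta_x=\sum_xP'(x)\log(aP'(x)/a_x)$, and define $\Delta_y$ likewise. Bounding relative entropy by the $\chi^2$ divergence gives $\Delta_x=O(a^{-2})$ and $\Delta_y=O(b^{-2})$. Fix $b$ so large that $\Delta_y<-\log(1-\alpha/b)$. As $a\to\infty$, the prime number theorem gives $p/(ab)\to1-\alpha/b$. We can therefore fix $a$ with
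\[
\delta:=\log(ab/p)-\Delta_x-\Delta_y>0.
\]

\emph{Encoding.} Choose $0<\theta<P(K=k)$ with $\theta\log a<H(X|K)$ and $\theta\log b<H(Y|K)$. Call the first $\lfloor\theta n\rfloor$ positions with $K_i=k$ \emph{special}, or all such positions if there are fewer. Both sources know which positions these are.

Source $X$ forms a Shannon codeword $\kappa$ for $K^n$, and a Shannon codeword $\xi$ for its non-special symbols given $K^n$. It chooses the labels of its special symbols so as to encode the first $\lfloor\sum_{i\text{ special}}\log a_{X_i}\rfloor$ bits of $\xi$, padding $\xi$ if it is too short. Let $\xi'$ be the rest of $\xi$. Source $Y$ forms a codeword $\eta$, labels, and a remainder $\eta'$ in the same way.

By the law of large numbers, $|\xi|/n$ tends to $H(X|K)-\theta H(P')$, and the number of bits stored in the labels, divided by $n$, tends to $\theta(\log a-H(P')-\Delta_x)$. Therefore
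\begin{align*}
|\kappa|/n&\to H(K),\\
|\xi'|/n&\to H(X|K)-\theta(\log a-\Delta_x),\\
|\eta'|/n&\to H(Y|K)-\theta(\log b-\Delta_y).
\end{align*}
These ratios are bounded, so they also converge in $L^1$. Trimming each string to $n$ times its limit thus costs $o(n)$ header bits. Write the three trimmed strings on disjoint sets of $\F_p$-coordinates. On $\lfloor\theta n\rfloor$ further coordinates, let $f$ contain the labels $\tilde x_i$ and let $g$ contain the values $a\tilde y_i$. All other entries are zero. The total rate tends to
\[
r=H(X|K)+H(Y|K)+H(K)-\theta\delta,
\]
which is less than $H(X)+H(Y)-H(K)$.

\emph{Decoding.} The sum $f+g$ and the headers give $\kappa,\xi',\eta'$, and hence $K^n$ and the special positions. The further coordinates give all the labels, and hence the special symbols and the stored bits. This restores $\xi$ and $\eta$, which give the other symbols. \qed

\subsection{From $2$ sources to $l$ sources}

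For an ordering $\pi$ of the sources, define the vector $R^\pi$ by
\begin{equation}\label{eq:corner}
R^\pi_{\pi(j)}=H_0\big(X_{\pi(j)}\,\big|\,X_{\pi(1)},\ldots,X_{\pi(j-1)}\big),
\end{equation}
where the term $j=1$ is $H(X_{\pi(1)})$. The sets $\{\pi(j),\ldots,\pi(l)\}$ are the \emph{final segments} of $\pi$.

\begin{theorem}\label{thm:many}
Consider $l$ arbitrary sources.
\begin{itemize}
\item[(a)] A network is $2$-feasible if $R^\pi(S)\le\rho_G(S)$ for every $\pi$ and every final segment $S$ of $\pi$.
\item[(b)] Let $F$ be a nonnegative supermodular function on sets of sources, with $F(\emptyset)=0$. All networks with $\rho_G\ge F$ are feasible if and only if all stars with $\rho_G\ge F$ are feasible. In that case they are all $2$-feasible.
\end{itemize}
\end{theorem}

The left sides of (\ref{eq:cut}) are supermodular for $\gamma\ge0$, as are the Slepian-Wolf requirements for any $l$. Part (b) says that a condition of this shape is sufficient on all networks as soon as it is sufficient on direct links. The polymatroid step in the proof follows the approach of Han \cite{Han80}.

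\pf (a) Each $R^\pi$ lies in $\mathcal R_0$: every source Huffman codes a coloring for its predecessors, and the terminal decodes in the order $\pi$. Fix $t$, and let
\[
\mathcal P=\{R\ge0:R(S)\le\rho(S;t)\text{ for all }S\}.
\]
The function $\rho(\cdot;t)$ is monotone and submodular, and vanishes on the empty set \cite{Han80}. Edmonds' greedy theorem \cite{Edmonds} therefore gives, for $w\ge0$,
\[
\max_{R\in\mathcal P}w\cdot R=\int_0^\infty\rho(S_\tau;t)\,d\tau,\quad S_\tau=\{i:w_i>\tau\}.
\]
Suppose that $\mathcal P$ misses $\operatorname{conv}\{R^\pi\}+\mathbb R_+^l$. Strict separation gives $w\ge0$ for which this maximum is less than $w\cdot R^\pi$ for every $\pi$. Let $\pi$ list the sources by nondecreasing weight. Each $S_\tau$ is then empty or a final segment, so
\[
w\cdot R^\pi=\int_0^\infty R^\pi(S_\tau)\,d\tau\le\int_0^\infty\rho(S_\tau;t)\,d\tau,
\]
a contradiction. Thus $\mathcal P$ meets $\mathcal R_0$, and Lemma~\ref{lem:route} applies.

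(b) Assume that the stars are feasible. Given $\pi$, let $T_i$ be the set of sources after $i$, and put $\hat R^\pi_i=F(T_i\cup\{i\})-F(T_i)$. For $i\in S$, supermodularity gives
\[
\hat R^\pi_i\ge F((T_i\cap S)\cup\{i\})-F(T_i\cap S).
\]
Summing over $i\in S$ yields $\hat R^\pi(S)\ge F(S)\ge0$, with equality in the first inequality on final segments. The star with capacities $\hat R^\pi$ is therefore feasible, that is, $\hat R^\pi\in\mathcal R_0$. The proof of (a) now applies with $\hat R^\pi$ in place of $R^\pi$. The converse is immediate. \qed

\begin{remark}
By Lemma~\ref{lem:H0}, each term in (\ref{eq:corner}) is at most the entropy of $X_{\pi(j)}$ given its common part with the tuple of its predecessors. This makes (a) a single-letter sufficient condition that uses common information among subsets of the sources, an improvement suggested in \cite{SCM}. Conditioning only on the part common to all $l$ sources recovers the rates of the $l$-source decomposition given there.
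\end{remark}

\subsection{Comparison with Separation}

Lemma~\ref{lem:route} asks for separation only at each terminal taken alone. The rate vectors and source codes of different terminals need not be related. It therefore applies to networks on which separation in the sense of \cite{Rama,Han09} fails.

Consider the three-terminal counterexample of \cite{Rama}, drawn in \cite[Fig.~1]{SCM}. Its values of $\rho_G$ are $(1,1,3)$, and it is solved in \cite{SCM} for two-bit sources that share one bit. Let $X$ instead be uniform on $\mathbb Z_4$, and let $Y=X+N$ with $N$ uniform on $\{0,1\}$. Now $K$ is constant, and Theorem~\ref{thm:scm} requires $(2,2,4)$. Since $J=1$, Theorem~\ref{thm:main} solves the network with zero error.

\begin{remark}\label{rem:nonlin}
Theorem~\ref{thm:exact} has no analogue for unrestricted relays, because min-cuts do not then determine feasibility. Let $X$ be a fair bit and $Y=X\oplus N$, where $N$ is an independent bit of entropy $h\in(0,\frac12)$. Take edges $s_xt$, $s_xv$, $s_yv$, $vt$ of capacities $1,\beta,1,h$. The min-cuts are $(1+h,h,1+h)$ for all $\beta\ge h$.

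For $\beta=1$ the network is feasible, since $v$ can compress $X^n\oplus Y^n$. For $\beta=h$, let $W,W'$ be the words on $s_xv$ and $vt$. All source pairs have positive probability, so for each value of $W$ the map $y^n\mapsto W'$ must be injective. Hence $n\le H(W,W')\le2n(h+\epsilon)$, which fails for small $\epsilon$.
\end{remark}

\section{Broadcast with Side Information}

\subsection{Fundamental Limits}

Now a single node $s$ generates $X$, and terminal $t$ observes side information $Y_t$, which it uses only for decoding. The tuple $(X,Y_1,\ldots,Y_m)$ is i.i.d.\ in time. Vanishing error is possible if and only if $H(X|Y_t)\le\rho(s;t)$ for all $t$ \cite{Bakshi}.

The zero-error scheme of \cite{SCM} assumes that $X,Y_1,\ldots,Y_m$ form a Markov chain, and that the network can carry nested messages of rates $H(X|K_{X,Y_t})$. Zero-error coding over one link shared by all receivers was treated in \cite{Simonyi,NayakRose}; see also \cite{Tuncel}.

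\subsection{The zero-error region}

\begin{theorem}\label{thm:bsi}
For any joint distribution and any acyclic network, zero-error broadcast with decoder side information is feasible if and only if
\[
H_0(X|Y_t)\le\rho(s;t),\qquad t=1,\ldots,m.
\]
Binary linear relays suffice.
\end{theorem}

\pf The words on a minimum cut between $s$ and $t$ are functions of $X^n$, and they determine everything that $t$ receives. In a zero-error code they therefore form a coloring of $X$ for $Y_t$. Their joint entropy is at most $n(\rho(s;t)+|\mathcal E|\epsilon)$, which gives necessity.

For sufficiency, serve $t$ alone by Huffman coding a coloring whose rate is close to $H_0(X|Y_t)$, trimming, and routing as in Lemma~\ref{lem:route}. Then apply Coding Scheme~\ref{sch}. The proof of Theorem~\ref{thm:super} is unchanged, except that the decoder of code $t$ is also given the side information for block $u$. Once it has recovered $x(u)$, the terminal can compute every $\varphi^j_e[u]$, since the encoders do not depend on side information. \qed

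\section{Final Remarks}

With linear relays over a fixed field, the terminals of a zero-error multicast do not compete for capacity: codes designed for them separately can be superposed. This lets coloring codes replace the G\'acs-K\"orner decomposition on every acyclic network, and raises the guaranteed saving from $H(K)$ to its best possible value $J$.

Two limitations remain. The quantities $H_0$ and $\mathcal A_p$ are multi-letter in general, and Corollary~\ref{cor:poly} does not bound the length of the colorings needed to approach $J$. Also, the converses in Theorems~\ref{thm:exact} and~\ref{thm:dich} concern linear relays. By Remark~\ref{rem:nonlin}, a characterization of multi-source feasibility for unrestricted relays would have to use more of the topology than its min-cuts.

\end{document}
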